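# A Conjugate Gradient Method for Shifted Skew-Symmetric Systems with Minimax Error for Every Spectral Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Real systems $(I+S)x=b$ with $S$ skew-symmetric are considered in exact arithmetic. Two vectors already present in Strikwerda's generalized conjugate gradient method are used to correct its iterates. After $k\ge1$ products with $S$, the corrected iterate has relative error at most

$$\frac{\Lambda}{\sqrt{1+\Lambda^2}}\;\rho^k,\qquad \rho=\frac{\Lambda}{1+\sqrt{1+\Lambda^2}},$$

where $\Lambda$ is the spectral radius of $S$. The method uses no information about $\Lambda$. In dimension at least $2k+3$, no deterministic algorithm using $k$ products has a smaller worst-case error, even if it is given $\Lambda$. The same holds in mean square for randomized algorithms as the dimension tends to infinity. For deterministic algorithms which are not given $\Lambda$ and must also certify their relative error, the optimal value is exactly $\rho^k$.

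AMS Subject Classification: 65F10, 65Y20

Key Words: Conjugate gradient method, skew-symmetric matrices, minimax error, lower bounds

## Significance and Explanation

Methods of conjugate gradient type need no estimates of eigenvalues. For $(I+S)x=b$ they can minimize the residual over the Krylov space. They cannot minimize the error over all the vectors they have computed, because the minimizer depends on a product with $S$ which has not yet been formed. The best known error guarantee has therefore belonged to a polynomial iteration which must be supplied with the spectral radius of $S$.

This report shows that the same guarantee can be had without the spectral radius, at every step and with the same constant. The extra work is one scalar equation and two vector updates. Explicit examples show that no further improvement is possible.

## 1. Introduction

Strikwerda (1981) gave a conjugate gradient method for the real $n\times n$ system

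$$Ax=(I+S)x=b,\qquad S^T=-S. \tag{1.1}$$

Its iterates minimize the residual, as do those of Rapoport (1978). We take $b\neq0$ and start from zero; other starting vectors are handled by translation. Let $\Lambda>0$ be any upper bound for the spectral radius $\|S\|$, and put

$$\kappa=\sqrt{1+\Lambda^2},\qquad \rho=\frac{\Lambda}{1+\kappa},\qquad \varepsilon_k(\Lambda)=\frac{\Lambda}{\kappa}\rho^k=\frac{2\rho^{k+1}}{1+\rho^2}. \tag{1.2}$$

Strikwerda's bound on the relative error after $k$ products with $S$ is asymptotic to $2\kappa\rho^k$. We determine how far this can be improved by a method which, like his, does not know $\Lambda$.

Two earlier results are the closest. The first concerns the Galerkin method of Concus and Golub (1976) and Widlund (1978), called the CGW method. It needs no parameters, and $k$ products yield its iterate of index $k+1$. The variational property found by Eisenstat (1983), see also Szyld and Widlund (1993), bounds the relative error of that iterate by

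$$\frac{2\rho^{k+1}}{1+(-\rho^2)^{k+1}}. \tag{1.3}$$

This bound is attained (section 5). It exceeds $\varepsilon_k$ for all $k\ge1$, by a factor tending to $1+\rho^2$.

The second is due to Freund and Ruscheweyh (1986); see also Freund (1990). They proved that the least maximum modulus on $[-i\Lambda,i\Lambda]$ of a polynomial $R$ of degree at most $k+1$ with $R(-1)=1$ is $\varepsilon_k$. The extremal polynomial is real, and gives an iteration whose relative error and residual after $k$ products are at most $\varepsilon_k$. Its coefficients depend on $\Lambda$.

More recent studies of these methods include Güdücü et al. (2022), Du et al. (2023), and Higgins, Reed and Szyld (2026). We know of no earlier method which attains the error bound $\varepsilon_k$ from $k$ products without being given $\Lambda$. Our main result, Theorem 4.1, is that one method does so for all $k\ge1$ and all $\Lambda$ at once.

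The following table gives the exact worst-case values for deterministic algorithms using $k\ge1$ products, with $n\ge2k+3$. Note that $\varepsilon_k<\rho^k<\varepsilon_{k-1}$.

| Quantity | $\Lambda$ given | $\Lambda$ not given |
|---|---|---|
| relative error | $\varepsilon_k$ | $\varepsilon_k$ (Theorems 4.1, 5.1) |
| certified bound on the relative error | $\varepsilon_k$ | $\rho^k$ (Theorems 4.2, 5.2) |
| relative residual | $\varepsilon_k$ | $\varepsilon_{k-1}$ (Theorem 5.3) |

The last entry refers to algorithms whose worst relative residual is $o(\Lambda)$ as $\Lambda\to\infty$. These include all algorithms which never return a residual larger than $|b|$.

The principal new results are the first two entries on the right. The left column follows from the theorem of Freund and Ruscheweyh and an adversary argument of the kind used by Chou (1987) and Nemirovsky (1992). The residual entry complements the theorem of Traub and Woźniakowski (1984) that the minimal residual method is within one step of optimal for Krylov information. For randomized algorithms we use the Krylov simulation idea of Chewi et al. (2024), developed for linear systems by Dereziński, Epperly and Meyer (2026), Shamir (2026), and Chen et al. (2026).

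## 2. Description of the Method

Strikwerda's iteration starts from $w^0=0$, $r^0=p^0=b$ and reads

$$\begin{aligned}
&\text{a)}\quad w^{j+1}=w^j+\alpha_jp^j,\\
&\text{b)}\quad r^{j+1}=r^j-\alpha_jAp^j,\\
&\text{c)}\quad p^{j+1}=r^{j+1}-\beta_jp^j,\\
&\text{d)}\quad \alpha_j=|r^j|^2/|Ap^j|^2,\qquad \beta_j=1-\alpha_j .
\end{aligned}\tag{2.1}$$

Here $r^j=b-Aw^j$. The vectors $w^k,r^k,p^k$ cost $k$ products. We use the following facts from sections 2 and 3 of his report. They hold until the residual vanishes, with the convention $\beta_{-1}p^{-1}=0$:

$$|r^{j+1}|^2=\beta_j|r^j|^2,\qquad (r^j,Ap^j)=|r^j|^2,\qquad (p^{j+1},p^j)=0, \tag{2.2}$$

$$(Ap^j,Ap^i)=(r^j,Ap^i)=0\qquad\text{for } i<j, \tag{2.3}$$

$$p^{j+1}=\beta_{j-1}p^{j-1}-\alpha_jSp^j. \tag{2.4}$$

If the residual vanishes, the method stops and returns the solution. From now on we assume $k\ge1$ and $r^k\ne0$.

We add to (2.1) the scalar recurrence

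$$N_0=0,\qquad N_{j+1}=\bigl(N_j+(-1)^j\bigr)/\beta_j, \tag{2.5}$$

and write $N=N_k$ and $\sigma=(-1)^k$. Let $t\in(0,1)$ solve

$$\frac{1+t^k}{1-t^k}\cdot\frac{1+t^2+2t^{k+1}}{1+t^2-2t^{k+1}}=\Bigl(1+\frac{\sigma}{N}\Bigr)^{\sigma}. \tag{2.6}$$

Both $t^k$ and $2t^{k+1}/(1+t^2)$ increase strictly from $0$ to $1$, so the left side increases strictly from $1$ to $\infty$. We show in section 3 that $N>0$ and $N+\sigma>0$. Hence the right side exceeds $1$, and there is exactly one root.

The corrected iterate is $z^k=z(\gamma_k)$, where

$$z(\gamma)=w^k+\gamma r^k+(1-2\gamma)p^k,\qquad \gamma_k=\frac{2t(1+\sigma t^k)}{(1+t)^2}. \tag{2.7}$$

We have $0<\gamma_k<1$. The correction is not fed back into (2.1), so it need only be formed when an answer is wanted.

## 3. Orthogonality Relations

In this section the relative error of $z(\gamma)$ is expressed through one unknown number. Let $K_j$ be the span of $b,Sb,\dots,S^{j-1}b$. Let $\mathcal P_j$ be the space of real polynomials spanned by $s^j,s^{j-2},\dots$. Define

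$$y^0=0,\qquad y^{j+1}=w^j+p^j,\qquad f^j=x-y^j.$$

By (2.1),

$$y^j=w^j+\beta_{j-1}p^{j-1}=w^j+r^j-p^j,$$

and therefore

$$z(\gamma)=\gamma y^k+(1-\gamma)y^{k+1}. \tag{3.1}$$

The next theorem identifies the $y^j$ as the CGW iterates and records their properties. The minimum property (3.3) is Eisenstat's. We include the proofs for completeness.

**Theorem 3.1.** *For $0\le j\le k+1$ we have $f^j=F_j(S)x$ with $F_j\in\mathcal P_j$ and $F_j(-1)=1$. Moreover*

$$y^j\in K_j,\qquad Af^j\perp K_j, \tag{3.2}$$

$$|F(S)x|\ge|F(1)|\,|f^j|\qquad\text{for all }F\in\mathcal P_j, \tag{3.3}$$

$$|y^j|^2=|x|^2-(-1)^j|f^j|^2. \tag{3.4}$$

*For $0\le j\le k$,*

$$(f^j,f^{j+1})=0,\qquad |f^j|^2+|f^{j+1}|^2=|r^j|^2. \tag{3.5}$$

**Proof.** Take $F_0=1$. Read as polynomial recurrences, (2.1) and (2.4) give $r^j=R_j(S)b$ with $R_j(-1)=1$, and $p^j=P_j(S)b$ with $P_j\in\mathcal P_j$. Since $Af^{j+1}=r^j-Ap^j$, we may take

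$$F_{j+1}=R_j-(1+s)P_j=\beta_{j-1}P_{j-1}-sP_j .$$

The first form gives the value at $-1$, and the second gives the parity.

*Proof of (3.2).* The inclusion follows from (2.1). By (2.2) and (2.3), $p^0,\dots,p^{j-1}$ form a basis of $K_j$. Hence $K_{j+1}$ is spanned by $r^j,Ap^0,\dots,Ap^{j-1}$. By the same relations, each of these vectors is orthogonal to $r^j-Ap^j$.

*Proof of (3.3).* The polynomial $F-F(-1)F_j$ vanishes at $-1$, and by parity also at $1$. It therefore equals $(1-s^2)G$, where $G=0$ or $\deg G\le j-2$. Since $I-S^2=A^TA$,

$$\bigl(f^j,\;F(S)x-F(-1)f^j\bigr)=\bigl(Af^j,\;G(S)b\bigr)=0. \tag{3.6}$$

This proves (3.3), because $|F(-1)|=|F(1)|$.

*Proof of (3.4) and (3.5).* If $F$ is even and $G$ is odd, then $(F(S)x,G(S)x)=0$ by skew-symmetry. This gives $(f^j,f^{j+1})=0$, and also $(f^j,x)=0$ for odd $j$. For even $j$, (3.6) with $F=1$ gives $(f^j,y^j)=0$. Thus (3.4) holds in both cases. Finally, by (2.2),

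$$|f^j|^2+|f^{j+1}|^2=|y^{j+1}-y^j|^2=|p^j-\beta_{j-1}p^{j-1}|^2=|p^j+\beta_{j-1}p^{j-1}|^2=|r^j|^2. \qquad\blacksquare$$

By (3.5), $x$ lies on the sphere having the segment from $y^k$ to $y^{k+1}$ as a diameter. This is a hypercircle in the sense of Prager and Synge (1947).

From (3.4) and (3.5) we get $|y^{j+1}|^2=|y^j|^2+(-1)^j|r^j|^2$. Comparison with (2.5) gives

$$N=\frac{|y^k|^2}{|r^k|^2},\qquad N+\sigma=\frac{|y^{k+1}|^2}{|r^k|^2}. \tag{3.7}$$

Both numbers are positive, since $b-Ay^j\perp b$ for $j\ge1$.

By (2.3), $w^k$ minimizes the residual over $K_k$. As $r^k\neq0$, we have $x\notin K_k$ and so $f^k\ne0$. Put

$$m=|f^{k+1}|^2/|f^k|^2 .$$

Then $|y^k|^2=N(1+m)|f^k|^2$, and (3.1), (3.4) and (3.5) yield

$$\frac{|x-z(\gamma)|^2}{|x|^2}=\frac{\gamma^2+(1-\gamma)^2m}{N(1+m)+\sigma}. \tag{3.8}$$

The method knows $N$ but does not know $m$.

## 4. The Rate of Convergence

**Theorem 4.1.** *For every $k\ge1$ and every $\Lambda>0$ with $\|S\|\le\Lambda$, the iterate (2.7) satisfies*

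$$|x-z^k|\le\varepsilon_k(\Lambda)\,|x|. \tag{4.1}$$

*It also satisfies $|x-z^k|\le|r^k|$.*

The proof uses three lemmas. The first shows that a large value of $m$ forces a large spectral radius. The second shows that the resulting allowance for the numerator of (3.8) is a convex function of $m$. The third shows that with $\gamma=\gamma_k$ the numerator is a tangent to that function.

We regard the following quantities as functions of $X=\Lambda^2>0$:

$$h=1+\frac1X,\qquad q=\rho^{2k},\qquad \delta=\sigma q,\qquad \theta=\frac{k}{\kappa},\qquad \Phi=\varepsilon_k^2=\frac qh .$$

Since $\rho^2=(\kappa-1)/(\kappa+1)$,

$$Xq'=\theta q,\qquad X\Phi'=\Phi\cdot\Bigl(\theta+\frac1{1+X}\Bigr)>0. \tag{4.2}$$

Let $T_k$ and $U_{k-1}$ be the Chebyshev polynomials of the first and second kinds, and set

$$C(s)=i^kT_k\Bigl(\frac{s}{i\Lambda}\Bigr),\qquad V(s)=i^{k-1}U_{k-1}\Bigl(\frac{s}{i\Lambda}\Bigr),\qquad D=V(1)^2 .$$

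Then $C\in\mathcal P_k$ and $V\in\mathcal P_{k-1}$. By the Chebyshev recurrence, both are polynomials in $s/\Lambda$ with nonnegative coefficients. The standard identities for $T_k$ and $U_{k-1}$ become

$$C(s)^2-(1+s^2/X)V(s)^2=\sigma, \tag{4.3}$$

$$C(1)=\frac{1+\delta}{2\sqrt q},\qquad \sqrt{hD}=\frac{1-\delta}{2\sqrt q}. \tag{4.4}$$

With $N$ held fixed, define

$$\mu(X)=X-\frac{(1+X)D}{N}=X\Bigl(1-\frac{(1-\delta)^2}{4qN}\Bigr). \tag{4.5}$$

**Lemma 4.1.** *If $\|S\|^2\le X$, then $m\le\mu(X)$.*

**Proof.** The matrix $M=I+S^2/X$ is symmetric and positive semidefinite. Put $g=V(S)x$. Since $C(S)^T=\sigma C(S)$ and $V(S)^T=-\sigma V(S)$, identity (4.3) gives

$$|x|^2=|C(S)x|^2+(g,Mg).$$

By (3.3) and (4.3), $|C(S)x|^2\ge(hD+\sigma)|f^k|^2$. Using (3.4) we obtain

$$(g,Mg)\le|y^k|^2-hD|f^k|^2=\bigl(N(1+m)-hD\bigr)|f^k|^2. \tag{4.6}$$

For real $\lambda$ consider

$$F(s)=\sigma\lambda\,\frac{s}{\Lambda}F_k(s)+\Bigl(1+\frac{s^2}{X}\Bigr)V(s).$$

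This polynomial belongs to $\mathcal P_{k+1}$, and $F(1)=\lambda/\Lambda+h\sqrt D$. The block matrix $[\,S/\Lambda\;\;M^{1/2}\,]$ has orthonormal rows, because $SS^T/X+M=I$. It maps the pair $(\sigma\lambda f^k,\,M^{1/2}g)$ to $F(S)x$. Hence

$$|F(S)x|^2\le\lambda^2|f^k|^2+(g,Mg).$$

Combining this with (3.3) for $j=k+1$ and with (4.6), we find

$$m\bigl(\lambda/\Lambda+h\sqrt D\bigr)^2\le\lambda^2+N(1+m)-hD\qquad\text{for all real }\lambda .$$

Since $D>0$, letting $\lambda\to+\infty$ shows that $m<X$. The maximum over $\lambda$ of the left side minus $\lambda^2$ is then $mh^2DX/(X-m)$. As $hX=1+X$, it follows that

$$N(1+m)\ge hD\Bigl(1+\frac{m(1+X)}{X-m}\Bigr)=\frac{(1+X)D\,(1+m)}{X-m}.$$

Thus $N(X-m)\ge(1+X)D$, which is the assertion. $\blacksquare$

**Lemma 4.2.** *The function $\mu$ has a single zero $X_*>0$ and is negative to the left of it. On $[X_*,\infty)$ it has a strictly increasing inverse $\xi:[0,\infty)\to[X_*,\infty)$. The function*

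$$\psi(m)=\Phi(\xi(m))\,\bigl(N(1+m)+\sigma\bigr)$$

*is strictly convex on $[0,\infty)$.*

**Proof.** The function $D$ is a nonzero polynomial in $1/X$ with nonnegative coefficients. Each function $(1+X)X^{-j}$, $j=0,1,\dots$, is convex. Hence $\mu$ is concave. It is negative for small $X$.

Put $\nu=1+\sigma/N>0$. Differentiation of (4.5) gives

$$(1+X)\mu'-(\mu+\nu)=\frac{-(1+X)^2D'-\sigma}{N}\ge0. \tag{4.7}$$

For odd $k$ the inequality holds because $D'\le0$. For even $k$ the coefficient of $1/X$ in $D$ is $k^2$, so $-D'\ge k^2/X^2$ and the inequality again holds.

As $X\to\infty$, $D$ tends to $0$ for even $k$ and to $1$ for odd $k$. In both cases the limit is less than $N$ by (3.7), so $\mu\to\infty$. By (4.7), $\mu'>0$ wherever $\mu\ge0$. This proves the statements about $X_*$ and $\xi$. It also shows that $\xi$ is smooth, with

$$\xi''\ge0,\qquad 0<(m+\nu)\,\xi'\le1+\xi. \tag{4.8}$$

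Next, $(1+X)\Phi=Xq$. By (4.2), $(Xq)'=q(1+\theta)$, and so

$$2\Phi'+(1+X)\Phi''=(Xq)''=q\theta\Bigl(\frac{1+\theta}{X}-\frac1{2(1+X)}\Bigr)>0. \tag{4.9}$$

Since $\psi=N(m+\nu)\Phi(\xi)$,

$$\psi''/N=(m+\nu)\,\xi''\Phi'+\xi'\bigl[\,2\Phi'+(m+\nu)\,\xi'\Phi''\,\bigr].$$

The first term is nonnegative. By (4.8), the bracket is a convex combination of $2\Phi'$ and $2\Phi'+(1+\xi)\Phi''$. Both are positive, by (4.2) and (4.9). Hence $\psi''>0$. $\blacksquare$

**Lemma 4.3.** *Let $\gamma=\gamma_k$, $m_0=\gamma/(1-\gamma)$ and $X_0=4t/(1-t)^2$. Then*

$$\xi(m_0)=X_0,\qquad \psi(m_0)=\gamma,\qquad \psi'(m_0)=(1-\gamma)^2 .$$

**Proof.** All functions of $X$ are evaluated at $X_0$. There $\rho^2=t$, $q=t^k$ and $h=(1+t)^2/(4t)$, so

$$\gamma=\frac{1+\delta}{2h},\qquad 1-\gamma=\frac{1+t^2-2t\delta}{(1+t)^2}.$$

For either parity of $k$, equation (2.6) says that

$$\frac\sigma N=\frac{(1+\delta)(1+t^2+2t\delta)}{(1-\delta)(1+t^2-2t\delta)}-1=\frac{2\delta}{(1-\delta)(1-\gamma)} .$$

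Equivalently,

$$N=\frac{(1-\delta)(1-\gamma)}{2q}. \tag{4.10}$$

Substitution in (4.5) gives

$$\mu(X_0)=X_0\,\frac{1+\delta-2\gamma}{2(1-\gamma)}=\frac{X_0(h-1)\gamma}{1-\gamma}=m_0,$$

which is the first assertion. Since $1+m_0=1/(1-\gamma)$,

$$\psi(m_0)=\frac qh\Bigl(\frac{1-\delta}{2q}+\sigma\Bigr)=\frac{1+\delta}{2h}=\gamma .$$

For the derivative, (4.2), (4.5) and (4.10) give

$$X_0\mu'=m_0+X_0\theta\,\frac{1-\delta^2}{4qN}=m_0\bigl(1+(1+X_0)\theta\bigr).$$

Comparison with (4.2) shows that $\Phi'/\mu'=\Phi/\bigl((1+X_0)m_0\bigr)$. Therefore

$$\psi'(m_0)=N\Phi+\frac{\psi(m_0)}{(1+X_0)m_0}=(1-\gamma)\Bigl(\frac{1-\delta}{2h}+\frac1{1+X_0}\Bigr).$$

The two terms in the last parentheses equal $1/h-\gamma$ and $1-1/h$. Their sum is $1-\gamma$. $\blacksquare$

**Proof of Theorem 4.1.** By Lemma 4.3, the line $\gamma_k^2+(1-\gamma_k)^2m$ is tangent to $\psi$ at $m_0$. By Lemma 4.2 it lies below $\psi$ on $[0,\infty)$.

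For the actual value of $m$, Lemma 4.1 gives $0\le m\le\mu(\Lambda^2)$, and hence $\xi(m)\le\Lambda^2$. Since $\Phi$ is increasing, (3.8) gives

$$\frac{|x-z^k|^2}{|x|^2}\le\frac{\psi(m)}{N(1+m)+\sigma}=\Phi(\xi(m))\le\Phi(\Lambda^2). \tag{4.11}$$

This is (4.1). The bound by $|r^k|$ follows from (3.1), (3.5) and $0<\gamma_k<1$. $\blacksquare$

The proof does not require $X_0$ to be close to $\|S\|^2$. A tangent to a convex function lies below it everywhere, so one weight serves for every spectral radius compatible with the data.

A different weight makes (3.8) independent of $m$. It gives an iterate whose relative error is known exactly.

**Theorem 4.2.** *Let $c_k=1/(\sqrt N+\sqrt{N+\sigma})$ and $\hat z^k=z\bigl(c_k\sqrt{N+\sigma}\bigr)$. If $\|S\|\le\Lambda$, then*

$$|x-\hat z^k|/|x|=c_k\le\rho^k .$$

**Proof.** For this weight, $\gamma^2=c_k^2(N+\sigma)$ and $(1-\gamma)^2=c_k^2N$. Thus (3.8) equals $c_k^2$. Lemma 4.1 gives $\mu(\Lambda^2)\ge0$, that is, $N\ge hD$. By (4.3) and (4.4),

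$$\sqrt N+\sqrt{N+\sigma}\ge\sqrt{hD}+C(1)=\rho^{-k}. \qquad\blacksquare$$

## 5. Lower Bounds

An *algorithm with $k$ products* is given $b$ and chooses vectors $d^1,\dots,d^k$ in turn. It receives $Sd^j$ after choosing $d^j$, and finally returns a vector $z$. Its choices may depend on all earlier answers and need not lie in a Krylov space. Products with $A$ and $A^T$ are covered by this model.

**Theorem 5.1.** *Let $k\ge1$ and $\Lambda>0$, and consider an algorithm with $k$ products, which may depend on $\Lambda$.*

*a) If it is deterministic and $n\ge2k+3$, there is a system (1.1) with $\|S\|=\Lambda$ and $|x-z|\ge\varepsilon_k|x|$.*

*b) If it is randomized and $n=(k+2)\ell$ with $\ell>k(k+2)$, there is a system (1.1) with $\|S\|=\Lambda$ and*

$$\mathbb E|x-z|^2\ge\Bigl(1-\frac{k(k+2)}{\ell}\Bigr)\varepsilon_k^2\,|x|^2 .$$

We first construct the examples, using the classical parametrization by chain sequences. Let $\pi_0=0$, $\pi_l=1$, and $0<\pi_j<1$ for $0<j<l$. Define a tridiagonal skew-symmetric matrix $J$, indexed by $0,\dots,l$, by

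$$J_{j,j-1}=-J_{j-1,j}=\sqrt{a_j},\qquad a_j=\Lambda^2(1-\pi_{j-1})\pi_j . \tag{5.1}$$

Compare $J/(i\Lambda)$ with the stochastic matrix having $\pi_j$ in position $(j,j-1)$ and $1-\pi_j$ in position $(j,j+1)$. Both have zero diagonal and the same products of opposite off-diagonal entries. They therefore have the same characteristic polynomial, and $\|J\|=\Lambda$.

Let $J_k$ be the matrix with $l=k+1$ and, if $k\ge1$,

$$\pi_1=\dots=\pi_{k-1}=\tfrac12,\qquad \pi_k=\frac{\kappa}{\kappa+1}.$$

We write $\mathbf e_j$ for the coordinate vectors.

**Lemma 5.1.** *For $k\ge0$, the solution of $(I+J_k)\bar x=\mathbf e_0$ satisfies $|\bar x_{k+1}|=\varepsilon_k|\bar x|$.*

**Proof.** For $k\ge1$ put $v_0=v_k=\kappa-1$, and $v_j=(\kappa-1)/2$ for $0<j<k$. For $k=0$ put $v_0=\Lambda^2$. In both cases put $v_{k+1}=0$. Then $a_j=v_{j-1}(1+v_j)$, and substitution shows that

$$\bar x_0=\frac1{1+v_0},\qquad \bar x_j=-\frac{\sqrt{a_j}}{1+v_j}\,\bar x_{j-1}.$$

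By skew-symmetry $|\bar x|^2=(\bar x,\mathbf e_0)=\bar x_0$. Hence

$$\frac{\bar x_{k+1}^2}{|\bar x|^2}=\prod_{j=0}^k\frac{v_j}{1+v_j}=\frac{\Lambda^2}{\kappa^2}\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^k=\varepsilon_k^2 .\qquad\blacksquare$$

The next lemma is the usual adversary construction.

**Lemma 5.2.** *Let $l$ be $k$ or $k+1$, let $n\ge2l+1$, and let $J$ be tridiagonal and skew-symmetric of order $l+1$. Given a deterministic algorithm with $k$ products, write $d^{k+1}=z$. There is a matrix $\Omega$ with orthonormal columns $u^0,\dots,u^l$ such that, for $S=\Omega J\Omega^T$ and $b=u^0$, the vector $u^l$ is orthogonal to $d^1,\dots,d^l$.*

**Proof.** Take any unit vector $u^0$. When $d^j$ is presented, $j\le l$, choose a unit vector $u^j$ orthogonal to $u^0,\dots,u^{j-1}$ and to $d^1,\dots,d^j$. All later columns will also be orthogonal to $d^j$, so

$$Sd^j=\sum_{i<j}(d^j,u^i)\,Su^i .$$

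Since $J$ is tridiagonal, the right side involves only $u^0,\dots,u^j$. The answer can thus be given before the later columns are chosen. $\blacksquare$

**Proof of Theorem 5.1.** For a), apply Lemma 5.2 to $J_k$. Then $x=\Omega\bar x$ and $z\perp u^{k+1}$, so $|x-z|\ge|\bar x_{k+1}|=\varepsilon_k|x|$.

For b), fix a unit vector $e\in\mathbb R^\ell$ and put

$$S_0=J_k\otimes I_\ell,\qquad b_0=\mathbf e_0\otimes e,\qquad x_0=\bar x\otimes e .$$

Let $S=\Omega S_0\Omega^T$ and $b=\Omega b_0$, where $\Omega$ is a Haar distributed orthogonal matrix. Then $x=\Omega x_0$. By conditioning on the random choices of the algorithm, it suffices to bound the mean over $\Omega$ for a deterministic algorithm.

We reveal $\Omega$ on increasing subspaces $W_j$, beginning with $W_0=\operatorname{span}(b_0)$. Given what has been revealed, $\Omega$ maps $W_j^\perp$ onto $(\Omega W_j)^\perp$ by a uniformly distributed isometry.

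When $d^j$ is presented, choose a unit vector $d\perp\Omega W_{j-1}$ such that $d^j\in\Omega W_{j-1}+\operatorname{span}(d)$, and reveal $\Omega^Td$. This vector is uniform on the unit sphere of $W_{j-1}^\perp$. We may therefore generate it as the normalized projection of a fresh standard Gaussian vector $\zeta^j$. With $W'=W_{j-1}+\operatorname{span}(\zeta^j)$, we then reveal $\Omega$ on $W_j=W'+S_0W'$. This determines $Sd^j$.

After $k$ steps the output $z$ is determined, and so is the component of $x$ in $\Omega W_k$. The remaining component of $x$ has conditional mean zero and length $\operatorname{dist}(x_0,W_k)$. Thus

$$\mathbb E|x-z|^2\ge\mathbb E\operatorname{dist}(x_0,W_k)^2 .$$

Let $Z\subset\mathbb R^\ell$ be spanned by the $k(k+2)$ blocks of $\zeta^1,\dots,\zeta^k$. The space $\mathbb R^{k+2}\otimes Z$ is invariant under $S_0$, so by induction

$$W_j\subset\operatorname{span}(\mathbf e_0,\dots,\mathbf e_j)\otimes e+\mathbb R^{k+2}\otimes Z .$$

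Let $e'$ be the component of $e$ orthogonal to $Z$. Then $\mathbf e_{k+1}\otimes e'\perp W_k$, which gives

$$\operatorname{dist}(x_0,W_k)\ge|\bar x_{k+1}|\,|e'|.$$

Finally, $Z$ is a uniformly distributed subspace of dimension $k(k+2)$, so $\mathbb E|e'|^2=1-k(k+2)/\ell$. Lemma 5.1 completes the proof. $\blacksquare$

The same examples show that the rule (2.6), (2.7) is forced.

**Corollary 5.1.** *For fixed $k\ge1$, the weight $\gamma_k$ is the only function $\gamma$ of $N\in(\max(0,-\sigma),\infty)$ for which $z(\gamma)$ satisfies (4.1) for all systems.*

**Proof.** Take $S=J_k$ and $b=\mathbf e_0$. Every $z(\gamma)$ has last coordinate zero. By Lemma 5.1 it satisfies (4.1) only if it is the orthogonal projection of $\bar x$ on $K_{k+1}$, and then equality holds. Since $y^k\ne y^{k+1}$, only one weight does this, and by Theorem 4.1 that weight is $\gamma_k$.

Equality in (4.11) requires $m=m_0$ and $\xi(m)=\Lambda^2$, so $t=\rho^2$. As $\Lambda$ runs through $(0,\infty)$, equation (2.6) shows that $N$ takes every value in the stated interval. $\blacksquare$

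An algorithm is *certifying* if it also returns a number $c$ such that $|x-z|\le c|x|$, whatever the skew-symmetric matrix $S$ may be. Theorem 4.2 provides such an algorithm, and its bound is the best possible.

**Theorem 5.2.** *Let $k\ge1$ and $n\ge2k+3$. For every deterministic certifying algorithm with $k$ products and every $\Lambda>0$, there is a system with $\|S\|=\Lambda$ on which it returns $c\ge\rho^k$.*

**Proof.** Apply Lemma 5.2 to the matrix (5.1) with $l=k$ and $\pi_1=\dots=\pi_{k-1}=\frac12$. All the $a_j$ are positive, so $x\notin K_k$ and section 3 applies.

By (3.2), $F_k$ is a multiple of the characteristic polynomial of the leading $k\times k$ block of $J$. The Chebyshev recurrence shows that this is a multiple of $C$. The eigenvalues of $J/(i\Lambda)$ are those of the reflecting random walk on $\{0,\dots,k\}$, namely $\cos(j\pi/k)$ for $0\le j\le k$. Thus $|C|=1$ on the spectrum of $J$. With (3.4) and (4.3) we obtain

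$$|f^k|=\frac{|x|}{C(1)},\qquad |y^k|=\frac{\sqrt{hD}}{C(1)}\,|x|. \tag{5.2}$$

Choose a unit vector $u^{k+1}$ orthogonal to $u^0,\dots,u^k$ and to $d^1,\dots,d^k$. The matrices

$$S_\tau=S+\tau\bigl(u^{k+1}(u^k)^T-u^k(u^{k+1})^T\bigr)$$

all give the same answers, and hence the same $z$ and $c$.

Their solutions have norm at most $1$ and lie in the span of $u^0,\dots,u^{k+1}$. In these coordinates the last two equations are

$$x_k+\sqrt{a_k}\,x_{k-1}-\tau x_{k+1}=0,\qquad x_{k+1}+\tau x_k=0 .$$

As $\tau\to\infty$ the last two coordinates tend to zero, and the first $k$ equations become the Galerkin equations (3.2). So the solutions tend to $y^k$.

It follows that $|y^k-z|\le c|y^k|$. For the solution $x$ at $\tau=0$ we also have $|x-z|\le c|x|$. By the triangle inequality, (5.2) and (4.4),

$$c\ge\frac{|f^k|}{|x|+|y^k|}=\frac1{C(1)+\sqrt{hD}}=\rho^k. \qquad\blacksquare$$

The first equation of (5.2), with $k+1$ in place of $k$, shows that the CGW bound (1.3) is attained.

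For the residual, ignorance of $\Lambda$ costs one full product.

**Theorem 5.3.** *Let $k\ge1$ and $n\ge2k+3$. For a deterministic algorithm with $k$ products, let $B(\Lambda)$ be the supremum of $|b-Az|/|b|$ over systems with $\|S\|\le\Lambda$. Then $B(\Lambda)\ge\varepsilon_k(\Lambda)$. If $B(\Lambda)=o(\Lambda)$ as $\Lambda\to\infty$, then*

$$B(\Lambda)\ge\varepsilon_{k-1}(\Lambda)\qquad\text{for every }\Lambda>0,$$

*and equality holds for Strikwerda's iterate $w^k$.*

**Proof.** Let $l$ be $k$ or $k+1$, and let $\Pi$ reverse the order of the coordinates. Apply Lemma 5.2 to $\Pi J_{l-1}^T\Pi$. The vector $a=A^{-T}u^l$ has coordinates $\Pi\bar x$, where $\bar x$ is the solution in Lemma 5.1 for $J_{l-1}$. Therefore

$$z\perp u^l\quad\Longrightarrow\quad |b-Az|\ge\frac{|(a,b-Az)|}{|a|}=\frac{|(a,b)|}{|a|}=\varepsilon_{l-1}. \tag{5.3}$$

Taking $l=k+1$ proves the first assertion.

Suppose that on some system $z$ is not in the span of $d^1,\dots,d^k$. Write its component orthogonal to that span as $\eta u$, with $|u|=1$ and $\eta>0$. Choose a unit vector $u'$ orthogonal to $u$ and to all the $d^j$. Adding $\tau(u'u^T-uu'^T)$ to $S$ leaves the answers unchanged and changes the residual by $-\tau\eta u'$. Letting $\tau\to\infty$ shows that $B(\Lambda)$ is not $o(\Lambda)$.

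Under the stated hypothesis, then, $z$ always lies in the span of $d^1,\dots,d^k$. So (5.3) applies with $l=k$. Finally, $w^k$ minimizes the residual over $K_k$, and the theorem of Freund and Ruscheweyh stated in section 1 gives $|r^k|\le\varepsilon_{k-1}|b|$. $\blacksquare$

## 6. Systems with a General Symmetric Part

Let $A=P+Q$, with $P$ symmetric positive definite and $Q$ skew-symmetric. Write $|v|_P^2=(v,Pv)$ and $S=P^{-1/2}QP^{-1/2}$. In the original variables, as given by Strikwerda, (2.1a) and (2.1b) are unchanged, while

$$p^0=P^{-1}b,\qquad p^{j+1}=P^{-1}r^{j+1}-\beta_jp^j,\qquad \alpha_j=1-\beta_j=\frac{(r^j,P^{-1}r^j)}{(Ap^j,P^{-1}Ap^j)} .$$

The vector $P^{-1}r^j$ is updated by recurrence, so each step requires one solve with $P$. The numbers $N$, $t$ and $\gamma_k$ are computed as in section 2.

**Theorem 6.1.** *If $k\ge1$ and $\|P^{-1/2}QP^{-1/2}\|\le\Lambda$, then*

$$z^k=w^k+\gamma_kP^{-1}r^k+(1-2\gamma_k)p^k$$

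*satisfies $|x-z^k|_P\le\varepsilon_k(\Lambda)|x|_P$. For each fixed $P$, the lower bounds of Theorem 5.1 hold in this norm for algorithms which know $P$ and use $k$ products with $Q$.*

**Proof.** The system is equivalent to $(I+S)P^{1/2}x=P^{-1/2}b$. When $P$ is known, a product with $Q$ can be obtained from one product with $S$, and conversely. Apply Theorems 4.1 and 5.1. $\blacksquare$

## 7. Numerical Illustration

The values in this section come from the formulas above. No machine experiments were made, and rounding errors have not been studied.

Take $k=1$, $\Lambda=\sqrt3$, $S=J_1$ and $b=\mathbf e_0$. Then $a_1=2$, $a_2=1$ and

$$x=\bigl(\tfrac12,\,-\tfrac{\sqrt2}4,\,\tfrac{\sqrt2}4\bigr).$$

One step gives $N=\frac32$, $t=\frac13$ and $\gamma_1=\frac14$, and hence $z^1=(\frac12,-\frac{\sqrt2}4,0)$. The relative errors of Strikwerda's iterate $w^1$, the CGW iterate $y^2$ and the corrected iterate $z^1$ are respectively

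$$\sqrt5/3\approx0.745,\qquad 1/\sqrt3\approx0.577,\qquad \varepsilon_1=0.5 .$$

Table I lists the number of products at which each bound guarantees a relative error of $10^{-5}$. The column for Strikwerda's method uses his estimates (4.5) and (4.8) and is only an upper bound. The other columns are exact worst-case counts.

**Table I: Products needed to guarantee relative error $10^{-5}$**

| $\Lambda$ | Strikwerda's estimate | CGW | certified, $\hat z^k$ | optimal, $z^k$ |
|---|---|---|---|---|
| 3.64 | 50 | 44 | 43 | 43 |
| 10 | 146 | 122 | 116 | 116 |
| 100 | 1682 | 1220 | 1152 | 1152 |

All four bounds have the same asymptotic convergence factor $\rho$. For large $\Lambda$ and small tolerances, $z^k$ saves about $\Lambda\ln2$ products over the CGW method, and by Theorem 5.1 no greater saving is possible. These are comparisons of worst cases; $z^k$ is not claimed to be the most accurate of these iterates on every system.
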